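# √T Regret without Observing the Follower in Leader-Follower MDP with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an episodic leader-follower MDP in which the leader is *uninformed*: it sees the states and its own rewards, but never the actions or rewards of the follower. The follower may behave arbitrarily. Earlier guarantees for this problem scale with the number of states. For a linear MDP, we give a model-free algorithm whose regret against the leader's maximin value is $\tilde{\mathcal O}(\sqrt{d^3H^4|\mathcal A|T})$. Here $d$ is the feature dimension, $H$ the horizon, $\mathcal A$ the leader's action set and $T$ the number of steps. The bound depends on neither the state space nor the follower's action set. It follows from a general theorem with two assumptions: all next-state distributions are dominated by an unknown measure, and a given class contains one policy together with a function satisfying its Bellman inequality. Even for a single agent, this shows that $Q^*$-realizability and pushforward coverability suffice for $\sqrt T$ regret, without Bellman completeness or a simulator. We also show that the factor $\sqrt{|\mathcal A|}$ is necessary, and that a polynomial-time uninformed leader would learn DNF formulas.

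## 1 Introduction

In many sequential problems a leader acts first at every step and a follower reacts. The leader often sees only the consequences of that reaction. A utility that posts a price observes its revenue and the state of the grid, but not the decisions of each household. A defender observes its losses, but not the attack that caused them. Neither can prescribe how the other side learns.

Ghosh (2023) proved $\tilde{\mathcal O}(\sqrt{d^3H^3T})$ regret for both players of a leader-follower linear MDP. There the leader observes the follower's actions and rewards, and the players run matching algorithms. That paper asks what survives if the leader is uninformed. Against an arbitrary opponent, competing with the best policy in hindsight costs $\Omega(\min\{K,\sqrt{2^HK}\})$ over $K$ episodes, even with few states (Tian et al., 2021). The standard benchmark is therefore the maximin value. Tian et al. attain it with $K^{2/3}$ regret in tabular games.

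Function approximation brings new difficulties. The leader cannot regress on the features $\phi(x,a,b)$ or compute a bonus, because it does not know the follower's action $b$. It cannot treat the follower as part of a fixed MDP either, because the follower may change its behavior at every step. The data give only one-sided information, since a good outcome may just mean that the follower was kind. This leads to the question:

> *Can a leader that never observes the follower achieve $\sqrt T$ regret in an MDP with function approximation?*

**Our Contribution**: We show that it can.

- In a linear MDP, the regret against any follower is $\tilde{\mathcal O}(\sqrt{d^3H^4|\mathcal A|T})$ (Theorem 1). The result extends to simultaneous moves, any number of followers and unknown features.
- Linearity is not essential (Theorem 2). Dominated transitions and one realizable Bellman inequality suffice. The process need not be stationary or Markov.
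- For single-agent MDPs with pushforward coverability, realizability alone gives $\sqrt T$ regret (Corollary 3). Mhammedi et al. (2024) learn such MDPs by resetting to previously visited states. We need no resets.
- Hiding the follower has two costs that the informed problem does not have. Polynomial dependence on $|\mathcal A|$ is necessary, and efficient computation is as hard as learning DNF (Propositions 1 and 2).

**Related Literature**: Appel and Kosoy (2025) and Liu et al. (2026) sharpen the tabular guarantees of Tian et al. (2021). Their bounds for MDPs and Markov games remain polynomial in the number of states. With function approximation, Q. Xie et al. (2020) and Jin et al. (2022) attain the value against an arbitrary opponent whose actions they observe. Zhan et al. (2023) observe the opponent's policy. Cui et al. (2023) and Wang et al. (2023) allow hidden actions, but all players follow a common protocol, and each player's marginal values must lie in its own function class. Zhong et al. (2023) and Chen et al. (2023) learn commitments from observed follower actions. To our knowledge, no state-independent sublinear bound was known for an uninformed player facing an arbitrary opponent in a linear Markov game.

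For a single agent, T. Xie et al. (2023) obtain $\sqrt T$ regret from coverability together with Bellman completeness. Realizability was known to suffice with resets (Mhammedi et al., 2024), or with offline data that already dominate all transitions (T. Xie and Jiang, 2021).

We borrow several ingredients. Letting hypotheses compete through promised payoffs is related to Oesterheld et al. (2023) and Appel and Kosoy (2025). Our score has the form of a doubly robust estimator (Kallus and Uehara, 2020), and its first term acts like the optimism term of Zhang (2022). The thresholding is a weighted sparsemax (Martins and Astudillo, 2016). The analysis uses the sparsification of Schapire et al. (1998). It replaces an unknown dominating measure by past data, as in smoothed online learning (Block et al., 2024). The new ingredient is a backward recursion of *charges*, which stops importance weights from multiplying along an episode.

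## 2 Leader-Follower MDP Game with an Uninformed Leader

**The Model**: The state space $\mathcal S$ is a standard Borel space, and the action sets $\mathcal A,\mathcal B$ are finite. There are $K$ episodes of $H$ steps, and $T=KH$. Episode $k$ starts at an arbitrary state $x_1^k$. At step $h$ the leader plays $a_h^k$. The follower sees this action and plays $b_h^k$. The leader receives $r_h^k=r_h(x_h^k,a_h^k,b_h^k)\in[0,1]$. For $h<H$, the next state is drawn from $\mathbb P_h(\cdot\mid x_h^k,a_h^k,b_h^k)$.

**Information Structure**:

**Assumption 1.** The leader does not know $r$ or $\mathbb P$. It observes only the states, its own actions and its own rewards.

The follower may know the game, the leader's algorithm and the whole past. Its rewards play no role, so several followers can be merged into one.

**Q-function and Value Function**: Set $V^*_{H+1}=0$ and
$$Q_h^*=r_h+\mathbb P_hV^*_{h+1},\qquad V_h^*(x)=\max_a\min_bQ_h^*(x,a,b).$$
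This is the most that a leader who knows the game can guarantee. In a zero-sum game it is the Stackelberg value. If moves are simultaneous, the maximum is taken over mixed actions.

**Learning Metric**:

**Definition 1.** $\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(x_1^k)-\sum_{h=1}^Hr_h^k\big)$.

**Leader-follower Linear MDP**: We use the linear model of Jin et al. (2020).

**Assumption 2.** There is a known map $\phi:\mathcal S\times\mathcal A\times\mathcal B\to\mathbb R^d$ with $\mathbb P_h(\cdot\mid x,a,b)=\phi(x,a,b)^\top\mu_h(\cdot)$ and $r_h=\phi^\top\theta_h$. Here $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\int u\,d\mu_h\|\le\sqrt d$ whenever $0\le u\le1$.

**General Model**: Our algorithm uses much less structure. A *history* records everything that has happened, including events hidden from the leader. Given the history up to $x_h^k$, each action $a$ determines an arbitrary law for what follows, including $r_h^k\in[0,1]$ and $x_{h+1}^k$. We write $\mathbb E_h^k[\,\cdot\mid a]$ for expectation under this law.

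**Assumption 3 (domination).** For $2\le h\le H$ there is a probability measure $\nu_h$ such that the law of $x_h^k$, given the history up to $a_{h-1}^k$, is always at most $C\nu_h$. The leader knows $C\ge1$ but not $\nu_h$.

For an MDP, the smallest such $C$ is called its pushforward coverability.

**Definition 2.** A *certificate* consists of measurable maps $V_h:\mathcal S\to[0,H]$ and $\pi_h:\mathcal S\to\Delta(\mathcal A)$ for $h\in[H]$, with $V_{H+1}=0$. It is *valid* on a run if, at every $(k,h)$,
$$\sum_a\pi_h(a\mid x_h^k)\,\mathbb E_h^k\big[r_h^k+V_{h+1}(x_{h+1}^k)\mid a\big]\ \ge\ V_h(x_h^k).\tag{1}$$

The leader is given $N$ certificates $(V^i,\pi^i)$. A certificate may vary with $k$ in a way fixed in advance. Only Corollary 2 uses this, so we suppress it in the notation.

**Lemma 1.** Under Assumption 2, Assumption 3 holds with $C=d$. From $\phi$ one can construct certificates with $\log N\le dH\log(1+2HK\sqrt d)$, one of which is valid against every follower and has $V_1\ge V_1^*-3H/K$. The same holds for simultaneous moves.

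## 3 Proposed Algorithm

In the algorithm and its analysis, all rewards and certificate values are divided by $H$. The leader keeps a distribution $\rho$ over certificates. For a vector $z\in\mathbb R^N$, write $\langle z\rangle=\sum_i\rho_iz_i$, using the weights at the start of the current episode. Products of vectors are entrywise. Given a failure probability $p\in(0,1)$, set
$$\iota=\log\frac{8HK}{p},\quad \zeta=\log N+\iota,\quad \gamma=\iota\sqrt{\frac{|\mathcal A|\zeta}{K}},\quad \eta=\frac{\gamma}{|\mathcal A|},\quad \alpha=\frac{\eta}{44H},\quad \beta=72C\iota .$$

**Algorithm 1 (Uninformed leader).** Start with $\rho$ uniform on $[N]$ and $\omega_2,\dots,\omega_H$ uniform on $[K]$. In episode $k$:

1. *Backward pass.* Put $\psi_{i,H}=0$. For $h=H,\dots,1$, define the *surpluses*
$$g_{i,h}(x)=\big(V^i_h(x)-\psi_{i,h}-\tau_h(x)\big)_+,\qquad \bar g_{i,h}(x)=\big(V^i_h(x)-\psi_{i,h}-\bar\tau_h(x)\big)_+ .$$
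The thresholds $\tau_h(x)$ and $\bar\tau_h(x)$ are the unique numbers for which
$$\langle g_h(x)\rangle=\gamma,\qquad\langle\bar g_h(x)\rangle=4\gamma.\tag{2}$$
If $h\ge2$, compute the *charges* and accumulate them:
$$c_{i,h}=\beta\sum_{j<k}\omega_h(j)\,\bar g_{i,h}(x_h^j),\qquad\psi_{i,h-1}=\psi_{i,h}+c_{i,h}.$$

2. *Play.* At state $x=x_h^k$, find $v\in\mathbb R_+^N$ and $q\in\Delta(\mathcal A)$ such that, for all $i$ and $a$,
$$q(a)=\langle v\,\pi_h(a\mid x)\rangle,\qquad \eta\,v_i\,\pi^i_h(a\mid x)\le g_{i,h}(x)\,q(a).\tag{3}$$
Draw $a_h^k\sim q$. Record the *stakes* $s_{i,h}=v_i\pi_h^i(a_h^k\mid x)/q(a_h^k)$.

3. *Update.* With $\delta_{i,h}=r_h^k+V^i_{h+1}(x_{h+1}^k)-V_h^i(x_h^k)$, compute
$$G_i=V_1^i(x_1^k)+\sum_{h=1}^H\big(s_{i,h}\delta_{i,h}+4\alpha s_{i,h}^2\big).$$
For $h\ge2$, let $u_h(j)=\langle s_{h-1}\bar g_h(x_h^j)\rangle$ if $j<k$, and $u_h(j)=0$ otherwise. Multiply $\rho_i$ by $e^{\alpha G_i}$ and $\omega_h(j)$ by $e^{u_h(j)/2}$, and normalize.

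Thresholds are evaluated only at visited states, so the algorithm never enumerates $\mathcal S$.

**Lemma 2.** The linear system (3) is feasible.

We select a solution by a fixed measurable rule. The leader then plays a Markov policy $\pi_l^k$ in episode $k$. If the certificates have deterministic policies, one solution is a weighted vote: play the action $a$ that maximizes $\sum_{i:\pi^i_h(x)=a}\rho_ig_{i,h}(x)$.

## 4 Analysis

### 4.1 Main Results

The notation $\tilde{\mathcal O}$ hides powers of $\log(dHK/p)$.

**Theorem 1.** Under Assumptions 1 and 2, run Algorithm 1 with the certificates of Lemma 1. Against every follower, with probability at least $1-p$,
$$\mathrm{Regret}(K)=\tilde{\mathcal O}\big(\sqrt{d^3H^4|\mathcal A|T}\big).$$
If $\phi$ is only known to lie in a finite class $\Phi$, the union of the corresponding certificates gives $\tilde{\mathcal O}\big(dH^2\sqrt{|\mathcal A|K(dH+\log|\Phi|)}\big)$. Both bounds also hold for simultaneous moves.

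Theorem 1 follows directly from Lemma 1 and the next result.

**Theorem 2.** There is an absolute constant $c_0$ such that the following holds under Assumption 3. With probability at least $1-p$, every certificate $i$ that is valid on the run of Algorithm 1 satisfies, in the original units,
$$\sum_{k=1}^K\Big(V_1^i(x_1^k)-\sum_{h=1}^Hr_h^k\Big)\le c_0\,CH^2\iota^2\sqrt{|\mathcal A|K(\log N+\iota)}.$$

The bound of Theorem 1 contains $\sqrt{|\mathcal A|}$, and its algorithm handles exponentially many certificates. The next two results account for these costs.

**Proposition 1.** For every $n,K\ge1$ and every uninformed algorithm, there is a linear game with $H=2$, $|\mathcal A|=2^n$, $|\mathcal B|=n$ and $d=2n+2$, and a fixed follower policy, such that $\mathbb E\,\mathrm{Regret}(K)=\Omega(\min\{K,\sqrt{|\mathcal A|K}\})$.

**Proposition 2.** Consider linear games with $H=1$, $|\mathcal A|=2$ and i.i.d. initial states. Suppose an uninformed algorithm runs in time $\mathrm{poly}(d,|\mathcal B|,K)$ and has expected regret at most $\mathrm{poly}(d,|\mathcal B|)K^{1-c}$ for a constant $c>0$. Then DNF formulas are PAC learnable in polynomial time.

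Such a DNF learner would contradict the random $k$-SAT refutation assumption of Daniely and Shalev-Shwartz (2016).

### 4.2 Outline of the Proof

If $4\beta H\gamma>1$, the bound of Theorem 2 exceeds $HK$ for $c_0\ge288$, and there is nothing to prove. From now on we assume $4\beta H\gamma\le1$. Superscripts $k$ denote episodes.

**Regret for Leader**: In normalized units, the regret against certificate $i$ equals
$$\underbrace{\sum_k\big(V_1^i(x_1^k)-G_i^k\big)}_{\mathcal T_1}+\underbrace{\sum_k\big(G_i^k-\langle G^k\rangle\big)}_{\mathcal T_2}+\underbrace{\sum_k\Big(\langle G^k\rangle-\sum_hr_h^k\Big)}_{\mathcal T_3}.$$
Let $Z=\sum_{k,h}\langle(s_h^k)^2\rangle$. By (1), a valid certificate scores well under *any* nonnegative $v$. The stakes therefore need not estimate a true density ratio.

**Lemma 3.** With probability at least $1-e^{-\iota}$, every valid certificate has $\mathcal T_1\le\zeta/\alpha$. On every run, $\mathcal T_2\le\zeta/\alpha+2\alpha K+18H\alpha Z$.

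**Why Charges?** Ordinary importance weights multiply along the episode and can reach $|\mathcal A|^H$. Our stakes are chosen afresh at each state. The cost is that a certificate may hold a large stake at step $h-1$ because it expects a surplus at step $h$ that the leader will not collect.

The charge deducts this surplus in advance. If $\nu_h$ were known, the single number $C\int g_{i,h}\,d\nu_h$ would cover the expected surplus after every history. By (2), its average over certificates is only $C\gamma$. These costs add over the steps instead of multiplying.

Let $U_h=\sum_k\langle s_{h-1}^k(g_h^k(x_h^k)-c_h^k)\rangle$ be the surplus left uncharged.

**Lemma 4.** On every run, $\mathcal T_3\le4\beta H\gamma K+(4\alpha-\eta)Z+\sum_{h=2}^HU_h$.

**Uniform Concentration**: Since $\nu_h$ is unknown, the charges use past states. The surpluses depend on those states, and their class has logarithmic size of order $1/\gamma$. A first-order bound on the resulting error would not give $\sqrt K$ regret. We instead bound its *square*, and pay for the cross term with the negative multiple of $Z$ in Lemma 4.

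**Lemma 5.** For each $h\ge2$, with probability at least $1-3e^{-\iota}$,
$$U_h\le\frac\eta2\sum_k\langle(s_{h-1}^k)^2\rangle+\mathcal O\big(C|\mathcal A|\iota^3\zeta/\gamma\big).$$

*Proof of Theorem 2.* The total failure probability in Lemmas 3 and 5 is at most $3He^{-\iota}\le p$. Add the bounds of Lemmas 3–5. The coefficient of $Z$ is at most $18H\alpha+4\alpha-\eta/2\le0$. What remains is
$$\frac{2\zeta}{\alpha}+2\alpha K+4\beta H\gamma K+\mathcal O\Big(\frac{HC|\mathcal A|\iota^3\zeta}{\gamma}\Big)=\mathcal O\big(CH\iota^2\sqrt{|\mathcal A|K\zeta}\big).$$
Multiplying by $H$ restores the original units. ∎

## 5 Equilibrium Learning and Further Consequences

Let $V_1^{\pi_l,\pi_f}$ be the leader's expected return under a pair of policies. In the first two corollaries, the follower selects a Markov policy $\pi_f^k$ at the start of episode $k$. Each bound holds with probability at least $1-p$.

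**Finding Stackelberg Equilibrium**: In a zero-sum game, the leader can learn a commitment from a competent follower without seeing its moves.

**Corollary 1.** In Theorem 1, let $x_1$ be fixed, and put $R_f=\sum_k\big(V_1^{\pi_l^k,\pi_f^k}-\min_{\pi_f}V_1^{\pi_l^k,\pi_f}\big)(x_1)$. Drawing $k$ uniformly and playing $\pi_l^k$ guarantees at least
$$V_1^*(x_1)-\tilde{\mathcal O}\big(\sqrt{d^3H^5|\mathcal A|/K}\big)-R_f/K$$
against every follower.

**Competing with the Best Response**: The stronger leader regret of Ghosh (2023) is also attainable when the follower changes its policy rarely.

**Corollary 2.** Under Assumptions 1 and 2, suppose that the $\pi_f^k$ lie in a known finite class $\Pi$ and change fewer than $M$ times, with $M$ known. The changes may be hidden and adaptive. With suitable certificates, Algorithm 1 satisfies
$$\sum_k\Big(\max_{\pi_l}V_1^{\pi_l,\pi_f^k}-V_1^{\pi_l^k,\pi_f^k}\Big)(x_1^k)=\tilde{\mathcal O}\Big(dH^2\sqrt{|\mathcal A|KM(dH+\log|\Pi|)}\Big).$$

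**Single-agent RL from Realizability**:

**Corollary 3.** Consider an MDP with pushforward coverability at most a known $C$. Let $\mathcal Q$ be a finite class of $[0,H]$-valued action-value functions that contains $Q^*$. Algorithm 1 has regret $\tilde{\mathcal O}\big(CH^2\sqrt{|\mathcal A|K\log(2|\mathcal Q|)}\big)$.

## 6 Conclusion and Future Work

An uninformed leader can secure its maximin value with $\sqrt T$ regret under function approximation, whatever the follower does. It needs only dominated transitions and one valid certificate.

We have not shown that the powers of $C$, $d$ and $H$ are optimal. Corollary 3 leaves open the case of ordinary coverability, which bounds occupancy measures instead of transitions. Proposition 2 leaves room for algorithms that are efficient given an optimization oracle.

## References

- A. Appel and V. Kosoy. Regret bounds for robust online decision making. COLT, 2025.
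- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- A. Block, A. Rakhlin and A. Shetty. On the performance of empirical risk minimization with smoothed data. COLT, 2024.
- S. Chen, M. Wang and Z. Yang. Actions speak what you want. arXiv:2307.14085, 2023.
- Q. Cui, K. Zhang and S. Du. Breaking the curse of multiagents in a large state space. COLT, 2023.
- A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. COLT, 2016.
- A. Ghosh. Provably efficient model-free RL in leader-follower MDP with linear function approximation. L4DC, 2023.
- C. Jin, Q. Liu and T. Yu. The power of exploiter. ICML, 2022.
- C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
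- N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.
- J. Liu, H. Luo, Z. Zhang and L. Ratliff. Online learning for uninformed Markov games. Preprint, 2026.
- A. Martins and R. Astudillo. From softmax to sparsemax. ICML, 2016.
- Z. Mhammedi, D. Foster and A. Rakhlin. The power of resets in online reinforcement learning. NeurIPS, 2024.
- C. Oesterheld, A. Demski and V. Conitzer. A theory of bounded inductive rationality. TARK, 2023.
- R. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.
- Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. ICML, 2021.
- Y. Wang, Q. Liu, Y. Bai and C. Jin. Breaking the curse of multiagency. COLT, 2023.
- Q. Xie, Y. Chen, Z. Wang and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. COLT, 2020.
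- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- T. Xie and N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
- W. Zhan, J. Lee and Z. Yang. Decentralized optimistic hyperpolicy mirror descent. ICLR, 2023.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.
- H. Zhong, Z. Yang, Z. Wang and M. Jordan. Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopic followers? *JMLR*, 2023; arXiv:2112.13521.

---

**Notations**: For a measure or density $P$, we write $P(f)$ for the integral of $f$. We omit the episode index when it is fixed.

## A Preliminary Results

**Lemma 6.** Let $X_j\in[0,2]$ be adapted to a filtration, with conditional means $\bar X_j$. For $t>0$, each of the following holds for all $n$ simultaneously, with probability at least $1-e^{-t}$:
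$$\text{(i)}\ \sum_{j\le n}X_j\le2\sum_{j\le n}\bar X_j+2t,\qquad\text{(ii)}\ \sum_{j\le n}\bar X_j\le2\sum_{j\le n}X_j+4t.$$

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\exp\sum(X_j/2-\bar X_j)$ and $\exp\sum(\bar X_j/4-X_j/2)$ are supermartingales. Apply Ville's inequality. ∎

### A.1 Proof of Lemma 1

*Domination.* This is the standard barycentric spanner argument (Awerbuch and Kleinberg, 2008). The closure of the feature set is compact. Choose from it a basis $\phi_1,\dots,\phi_{d'}$ of its span with maximal absolute determinant. By Cramer's rule, every feature is a combination of these vectors with coefficients in $[-1,1]$.

Each $\phi_j^\top\mu_h$ is a probability measure, since nonnegativity and total mass pass to limits. Therefore $\mathbb P_h(\cdot\mid x,a,b)\le\sum_j\phi_j^\top\mu_h$, a measure of mass $d'\le d$. Averaging over the follower's action preserves this inequality.

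*Certificates.* We treat three cases together. For $q\in\Delta(\mathcal A)$, define $J_h(x,q;Q)$ as follows:

- (a) $\sum_aq(a)\min_bQ(x,a,b)$, for an arbitrary follower that sees the leader's action;
- (b) $\min_b\sum_aq(a)Q(x,a,b)$, for simultaneous moves;
- (c) $\sum_{a,b}q(a)\pi_{f,h}(b\mid x,a)Q(x,a,b)$, for a follower playing $\pi_f$ in the current episode.

In each case $J_h$ is 1-Lipschitz in $Q$ for the supremum norm, and
$$\sum_aq(a)\,\mathbb E_h^k[Q(x_h^k,a,b_h^k)\mid a]\ge J_h(x_h^k,q;Q).\tag{4}$$
Put $V_h^*(x)=\max_qJ_h(x,q;Q_h^*)$, with $Q_h^*=r_h+\mathbb P_hV_{h+1}^*$. This is the value of Section 2 in cases (a) and (b), and the best-response value in case (c). By Assumption 2, $Q_h^*=\phi^\top w_h^*$ with $\|w_h^*\|\le H\sqrt d$.

Let $\epsilon=1/K$. Take an $\epsilon$-net $\mathcal W$ of the ball of radius $H\sqrt d$, of size at most $(1+2HK\sqrt d)^d$. For $w\in\mathcal W^H$, let $\hat V_h(x)=\max_qJ_h(x,q;\phi^\top w_h)$, and let $\pi_h(\cdot\mid x)$ be a measurable maximizer. Let $V_h$ be $\hat V_h-2\epsilon(H-h+1)$, clipped to $[0,H]$.

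Choose $w$ with $\|w_h-w_h^*\|\le\epsilon$ for all $h$. Then $|\hat V_h-V_h^*|\le\epsilon$, so
$$V_h\ge V_h^*-\epsilon-2\epsilon(H-h+1).$$
In particular $V_1\ge V_1^*-3H/K$. By this bound at step $h+1$ and by (4), the left side of (1) is at least
$$J_h\big(x_h^k,\pi_h(\cdot\mid x_h^k);Q_h^*\big)-\epsilon-2\epsilon(H-h)\ \ge\ \hat V_h(x_h^k)-2\epsilon(H-h+1).$$
It is also nonnegative. It is therefore at least $V_h(x_h^k)$. ∎

### A.2 Proof of Lemma 2

Drop $h$ and $x$. For $q\in\Delta(\mathcal A)$, put
$$m_i(q)=\min_{a:\,\pi^i(a)>0}\frac{q(a)}{\pi^i(a)}\in[0,1],\qquad F(q)=\sum_i\rho_ig_im_i(q)\pi^i.$$
Fix $\epsilon>0$. Brouwer's theorem, applied to the normalization of $F(q)+\epsilon\mathbf 1$, gives a strictly positive $q$ and a number $\lambda$ with $F(q)+\epsilon\mathbf 1=\lambda q$. Then
$$|\mathcal A|\lambda\ge\sum_a\frac{F(q)(a)}{q(a)}=\sum_i\rho_ig_i\sum_a\frac{m_i(q)\pi^i(a)}{q(a)}\ge\langle g\rangle=\gamma,$$
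because the minimizing action contributes 1 to the inner sum. Also $\lambda\le\gamma+|\mathcal A|\epsilon$.

Letting $\epsilon\to0$ along a subsequence gives $F(q)=\lambda q$ with $\lambda\ge\eta$. Set $v_i=g_im_i(q)/\lambda$. The equality in (3) holds, and $\eta v_i\pi^i(a)\le g_im_i(q)\pi^i(a)\le g_iq(a)$. ∎

## B Regret for Leader

### B.1 Base Results

By (2), $\langle c_h\rangle\le4\beta\gamma$, so $\langle\psi_h\rangle\le4\beta\gamma(H-1)$. Also $4\gamma\ge\langle V_h(x)-\psi_h\rangle-\bar\tau_h(x)$. Hence
$$\tau_h(x)\ge\bar\tau_h(x)\ge-4\beta H\gamma\ge-1,\qquad 0\le g_{i,h}\le\bar g_{i,h}\le2.\tag{5}$$
From (3),
$$\langle s_h\rangle=1,\qquad0\le\eta s_{i,h}\le g_{i,h}(x_h^k).\tag{6}$$
It follows that $\alpha s_{i,h}\le1/(22H)$ and $u_h(j)\in[0,2]$. Finally, $|\delta_{i,h}|\le2$.

### B.2 Proof of Lemma 3

Fix $i$, and let $I_h^k$ indicate that (1) holds for certificate $i$ at $(k,h)$. This indicator is determined by the history up to $x_h^k$. By (3), $v_i\pi_h^i(a\mid x_h^k)>0$ implies $q(a)>0$. So, given that history, the mean of $s_{i,h}\delta_{i,h}$ is
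$$v_i\sum_a\pi^i_h(a\mid x_h^k)\,\mathbb E_h^k[\delta_{i,h}\mid a],$$
which is nonnegative when $I_h^k=1$.

For $|z|\le1/2$ we have $e^{-z-z^2}\le1-z$. Apply this with $z=\alpha s_{i,h}\delta_{i,h}$, noting that $z^2\le4\alpha^2s_{i,h}^2$. It shows that
$$\exp\Big(-\alpha\sum I_h^k\big(s^k_{i,h}\delta^k_{i,h}+4\alpha(s^k_{i,h})^2\big)\Big),$$
with the sum taken in time order, is a supermartingale. Its final value exceeds $e^\zeta$ with probability at most $e^{-\iota}/N$. For a valid certificate, this final value is $e^{\alpha\mathcal T_1}$. A union bound over $i$ proves the first claim.

For the second claim, $|G_i|\le1+3\sum_hs_{i,h}$. Thus $\alpha|G_i|\le1$ and $G_i^2\le2+18H\sum_hs_{i,h}^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\alpha\sum_kG_i^k-\log N\le\sum_k\log\langle e^{\alpha G^k}\rangle\le\alpha\sum_k\langle G^k\rangle+\alpha^2(2K+18HZ).$$
Divide by $\alpha$. ∎

### B.3 Proof of Lemma 4

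Fix an episode and put $s_{i,0}=1$. Since $\langle s_h\rangle=1$ and $V^i_{H+1}=0$,
$$\langle G\rangle-\sum_hr_h=\sum_{h=1}^H\big\langle(s_{h-1}-s_h)V_h(x_h)\big\rangle+4\alpha\sum_h\langle s_h^2\rangle.$$

We always have $V_h^i(x_h)\le\tau_h(x_h)+\psi_{i,h}+g_{i,h}(x_h)$. By (6), equality holds whenever $s_{i,h}>0$. The threshold cancels because both stake vectors average to 1. Using (6) again,
$$\big\langle(s_{h-1}-s_h)V_h(x_h)\big\rangle\le\big\langle s_{h-1}(\psi_h+g_h(x_h))\big\rangle-\langle s_h\psi_h\rangle-\eta\langle s_h^2\rangle.$$

For $h=1$, the first term on the right is $\langle\psi_1\rangle+\gamma\le4\beta H\gamma$. For $h\ge2$, it equals
$$\langle s_{h-1}\psi_{h-1}\rangle+\langle s_{h-1}(g_h(x_h)-c_h)\rangle.$$
The terms $\langle s_h\psi_h\rangle$ telescope, and $\psi_H=0$. Summing over $h$ and $k$ proves the lemma. ∎

## C Proof of Lemma 5

Fix $h\ge2$. Write $x^k=x_h^k$ and $s^k=s_{h-1}^k$, and drop the subscript $h$ elsewhere.

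### C.1 Supporting Result

The gap between $g$ and $\bar g$ lets us place a function of low complexity between them.

**Lemma 7.** There is a finite class $\mathcal U$ of functions $\mathcal S\to[0,2]$, fixed in advance, with $\log|\mathcal U|=\mathcal O(\iota\zeta/\gamma)$ and the following property. On every run and for every $k,i$, some distribution over $f\in\mathcal U$ satisfies
$$g_i^k(x)-2/K\le\mathbb E_f\,f(x)\le\bar g_i^k(x)+2/K\qquad\text{for all }x.$$

*Proof.* Replace every offset $\psi_j$ by $\min\{\psi_j,2\}$. By (5), this changes neither the thresholds nor the surpluses.

Draw $i_1,\dots,i_m$ independently from $\rho^k$, where $m=\lceil6\iota/\gamma\rceil$. Define $\tilde\tau(x)$ by
$$\frac1m\sum_{t=1}^m\big(V^{i_t}(x)-\psi_{i_t}-\tilde\tau(x)\big)_+=2\gamma,$$
and let $f(x)=\min\{2,(V^i(x)-\psi_i-\tilde\tau(x))_+\}$.

Fix $x$. The variables $g_{i_t}(x)$ and $\bar g_{i_t}(x)$ lie in $[0,2]$ and have means $\gamma$ and $4\gamma$. By Chernoff's bounds, the first sample average is below $2\gamma$ and the second is above $2\gamma$, except with probability
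$$e^{-m\gamma/6}+e^{-m\gamma/4}\le1/(2K).$$
Outside this exception, $\bar\tau(x)\le\tilde\tau(x)\le\tau(x)$, and so $g_i(x)\le f(x)\le\bar g_i(x)$. The exception contributes an error of at most $1/K$ to $\mathbb E f(x)$.

Now round all offsets down to multiples of $1/K$. Both $V^i-\psi_i$ and $\tilde\tau$ increase by amounts in $[0,1/K]$, so $f$ changes by at most $1/K$. The rounded function is determined by $k$ and by $m+1$ pairs consisting of an index and an offset. Hence $|\mathcal U|\le K(3NK)^{m+1}$. ∎

### C.2 Formal Proof

Let $P^k(\cdot)\le C$ be the density with respect to $\nu_h$ of $x^k$, given the history up to $a_{h-1}^k$. That history also determines $\rho^k$, $s^k$, $g^k$ and $\bar g^k$. Put $L=\lceil\log_2K\rceil$, so that $L+1\le2\iota$.

**Step 1: sort states by how often they have been covered.** We define levels $\ell_k(x)\in\{0,\dots,L\}$ recursively in $k$. Put
$$P^{j,\ell}(x)=P^j(x)\mathbf 1\{\ell_j(x)=\ell\},\qquad S_k^\ell(x)=\sum_{j<k}P^{j,\ell}(x).$$
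Let $\ell_k(x)$ be the smallest $\ell<L$ with $S_k^\ell(x)<2^\ell P^k(x)$, and let it be $L$ if there is none. The function $\ell_k$ is determined before $x^k$ is drawn. We have
$$P^{k,\ell}\le2^{1-\ell}S_k^{\ell-1}\quad(\ell\ge1),\qquad\sum_kP^{k,\ell}(1)\le2^{\ell+1}C\quad(\ell\ge0).\tag{7}$$
The first inequality follows from minimality of the level. For the second, when $\ell<L$, the number $S_k^\ell(x)$ grows only while it is below $2^\ell C$, and then by at most $C$. When $\ell=L$, the total mass is at most $K\le2^L$.

**Step 2: three concentration events.** Let $\hat S_k^\ell(f)=\sum_{j<k}f(x^j)\mathbf 1\{\ell_j(x^j)=\ell\}$. Apply Lemma 6(ii) to every $f\in\mathcal U$ and every level. With probability at least $1-e^{-\iota}$, for all $f,k,\ell$,
$$S_k^\ell(f)\le2\hat S_k^\ell(f)+4\big(\iota+\log((L+1)|\mathcal U|)\big).$$
Average this over the distribution in Lemma 7. Both measures have mass at most $K$, so for all $i,k,\ell$,
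$$S_k^\ell(g_i^k)\le2\hat S_k^\ell(\bar g_i^k)+D,\tag{8}$$
where $D=4\big(\iota+\log((L+1)|\mathcal U|)\big)+6=\mathcal O(\iota\zeta/\gamma)$.

Next, put $\xi_j=2^{1-\ell_j(x^j)}\in[0,2]$. By (7), the conditional means of these variables sum to at most $4C(L+1)$. Also $\langle s^kg^k(x^k)\rangle\in[0,2]$. By Lemma 6(i), with probability at least $1-2e^{-\iota}$,
$$\sum_j\xi_j\le18C\iota=\frac\beta4,\qquad\sum_k\langle s^kg^k(x^k)\rangle\le2\sum_k\langle s^kP^k(g^k)\rangle+2\iota.\tag{9}$$
From now on assume (8) and (9).

**Step 3: split the expected surplus.** Define $y_i^{k,0}=0$, and $y_i^{k,\ell}=2^{2-\ell}\hat S_k^{\ell-1}(\bar g_i^k)$ for $\ell\ge1$. Let
$$e_i^{k,\ell}=\big(P^{k,\ell}(g_i^k)-y_i^{k,\ell}\big)_+ .$$
Write $y_i^k$ and $e_i^k$ for the sums over $\ell$. Then
$$P^k(g_i^k)\le y_i^k+e_i^k,\qquad y_i^k\le\sum_{j<k}\xi_j\,\bar g_i^k(x^j).\tag{10}$$

**Step 4: the errors have small squares.** By (7) and (8), $e_i^{k,\ell}\le2^{1-\ell}D$ for $\ell\ge1$. This also holds for $\ell=0$, because $g_i^k\le2$. In addition, $e_i^{k,\ell}\le P^{k,\ell}(g_i^k)$.

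Multiply these two bounds and average over $i$. Since (2) holds at *every* state,
$$\langle(e^{k,\ell})^2\rangle\le2^{1-\ell}D\,\gamma\,P^{k,\ell}(1).$$
By (7), the sum over $k$ is at most $4CD\gamma$. Cauchy–Schwarz over the levels gives $\sum_k\langle(e^k)^2\rangle\le4(L+1)^2CD\gamma$. Since $2se\le\frac\eta2s^2+\frac2\eta e^2$ and $\gamma/\eta=|\mathcal A|$,
$$2\sum_k\langle s^ke^k\rangle\le\frac\eta2\sum_k\langle(s^k)^2\rangle+8|\mathcal A|(L+1)^2CD.\tag{11}$$

**Step 5: the charges cover the rest.** We have $e^{u/2}\le1+u$ on $[0,2]$. The update of $\omega$ therefore gives, for every $j$,
$$\frac12\sum_ku^k(j)-\log K\le\sum_k\sum_{j'}\omega^k(j')u^k(j')=\frac1\beta\sum_k\langle s^kc^k\rangle.$$
By (9) and (10),
$$2\sum_k\langle s^ky^k\rangle\le2\sum_j\xi_j\sum_ku^k(j)\le\sum_k\langle s^kc^k\rangle+\beta\log K.\tag{12}$$

Combining (9)–(12),
$$U_h\le\frac\eta2\sum_k\langle(s^k)^2\rangle+8|\mathcal A|(L+1)^2CD+\beta\log K+2\iota.$$
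As $\gamma\le1$, the last three terms are $\mathcal O(C|\mathcal A|\iota^3\zeta/\gamma)$. ∎

## D Why Is the Uninformed Problem Harder?

**Proof of Proposition 1.** Let $\mathcal A=\{0,1\}^n$ and $\mathcal B=[n]$. Fix a hidden $a^*\in\mathcal A$ and a number $\Delta\in(0,1/4]$.

At the initial state the reward is zero, and $\phi(x_1,a,b)$ is the basis vector indexed by $(b,a_b)$. The next state is winning with probability $\frac12+\Delta\mathbf 1\{a_b=a_b^*\}$, and losing otherwise. These two states have two further basis vectors as features, and pay 1 and 0 respectively. Assumption 2 holds, and $V_1^*(x_1)=\frac12+\Delta$.

The follower chooses a coordinate at which $a$ differs from $a^*$ whenever there is one. The leader then faces an $|\mathcal A|$-armed Bernoulli bandit. One arm has mean $\frac12+\Delta$, and all others have mean $\frac12$. For uniform $a^*$ and a suitable $\Delta$, every algorithm has expected regret $\Omega(\min\{K,\sqrt{|\mathcal A|K}\})$ on this family (Auer et al., 2002, Theorem 5.1 and its proof). ∎

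**Proof of Proposition 2.** By padding, it suffices to learn a DNF $F$ with $n$ terms on $n$ variables, each term having at most $n$ literals. The initial state is an example $x\in\{0,1\}^n$. Let $\mathcal A=\{0,1\}$ and $\mathcal B=\{0,\dots,n\}$. Set $r(x,1,b)=1/(2n)$ for all $b$, and $r(x,0,0)=1/n$. For $b\ge1$, set
$$r(x,0,b)=\frac1n\,\#\{\text{literals of term }b\text{ violated by }x\}.$$

These rewards are linear with $d=2n^2+1$. For $b\ge1$, use the feature $\frac1ne_b\otimes(x,\mathbf 1-x)$ at $(x,0,b)$, and use one more coordinate for the constant rewards. The features do not depend on $F$, and $\theta\in\{0,1\}^d$.

Let the follower minimize the leader's reward. Action 0 then pays $(1-F(x))/n$. The optimal action is $F(x)$, and each mistake costs $1/(2n)$. The leader's feedback can be simulated from labeled examples alone.

Stop the algorithm at a uniformly random episode, and use its action rule as a classifier. Its expected error is at most $2n\cdot\mathrm{poly}(n)K^{-c}$. Polynomially large $K$ and Markov's inequality give a PAC learner. ∎

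## E Proofs of the Corollaries

By the Azuma–Hoeffding inequality, with probability at least $1-p/2$,
$$\sum_{k,h}r_h^k\le\sum_kV_1^{\pi_l^k,\pi_f^k}(x_1^k)+H\sqrt{2K\log(2/p)}.\tag{13}$$
For the first two corollaries, run the algorithm with failure probability $p/2$.

**Corollary 1.** The uniform mixture guarantees at least
$$\frac1K\sum_k\min_{\pi_f}V_1^{\pi_l^k,\pi_f}(x_1)=\frac1K\Big(\sum_kV_1^{\pi_l^k,\pi_f^k}(x_1)-R_f\Big).$$
Apply (13) and Theorem 1. ∎

**Corollary 2.** Take all certificates that divide $[K]$ into at most $M$ intervals and use, on each interval, case (c) of Appendix A.1 for some $(\pi_f,w)\in\Pi\times\mathcal W^H$. Then $\log N=\tilde{\mathcal O}(M(dH+\log|\Pi|))$.

Include $\pi_f^k$ in the history at the start of episode $k$. On every run, one of these certificates matches the follower's sequence of policies and is valid. In every episode, its initial value is at least the best-response value minus $3H/K$. Theorem 2 covers all valid certificates simultaneously, so it applies to this one. Finish with (13). ∎

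**Corollary 3.** For each $Q\in\mathcal Q$, use $V_h=\max_aQ_h(\cdot,a)$ and a greedy policy. For $Q=Q^*$, the Bellman optimality equation gives (1) with equality. Apply Theorem 2. ∎
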